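# BOUNDS ON THE NUMBER OF WEIGHTS IN DIRECTIONAL OPTIMALITY CONDITIONS FOR SMOOTH MULTIOBJECTIVE PROGRAMS WITH VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Directional optimality conditions for a multiobjective program constrained by a parameterized variational inequality provide a weight vector for each critical direction. We study how many different weights are required. Suppose that the data are smooth, a lower-level multiplier is fixed, and the linearized problem has no strict descent direction. For $l$ objectives, $q$ lower-level inequalities and a parameter Jacobian of corank $c$, put $d=l-1+c$. We prove that $\sum_{j\le d}\binom qj$ weights suffice. For $l\ge2$ and $q\ge3d$, the worst case lies between $(q/2d)^d$ and $(eq/d)^d$. For $l=2$, $c=0$ and $q\ge4$, it is exactly $q-1$. If the corank is unrestricted, two objectives can require $\binom q{\lfloor q/2\rfloor}$ weights, against the upper bound $2^q$. All lower bounds use affine data satisfying the qualification conditions of Meng, Xiao and Ren.

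**Key words:** *parameterized variational inequalities, multiobjective program, directional optimality conditions, lower bounds*

**Mathematics Subject Classification:** *49J53, 90C29, 90C33, 90C46*

## 1 Introduction

This paper concerns the multiobjective program

$$\text{(MP-PVI)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad y\in\Omega,\quad \langle F(x,y),y-y'\rangle\le0\ \ \forall y'\in\Omega .$$

Here $\varphi:R^n\times R^m\to R^l$ and $F:R^n\times R^m\to R^m$ are of class $C^1$, and $\Omega=\{y\mid g(y)\le0\}$ with $g:R^m\to R^q$ of class $C^2$.

The necessary conditions of Ye and Zhu [12] and of Pang et al. [7] attach one vector of objective weights to a weakly Pareto efficient point. Gfrerer [3, 4] developed sharper conditions, which have a multiplier for every critical direction. For smooth scalar disjunctive programs they characterize B-stationarity under a weak constraint qualification [4]. Meng, Xiao and Ren [6, Theorem 4.4] gave a condition of this kind for (MP-PVI), dispensing with the linear independence assumed in [7]. In their theorem the weights also depend on the direction. It is natural to ask whether one weight vector, or a short list of them, would do for all directions.

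For one objective, a single multiplier suffices under the linear independence condition for equilibrium constraints [9]. Without that condition, multipliers have been attached to the branches of the complementarity system by Benko and Gfrerer [1], Harder [5], and Wang and Biegler [11]. Counting branches gives the bound $2^q$. This leaves open whether many *weights* are ever needed, since with two objectives they range over just a segment. We are not aware of earlier lower bounds on their number.

Let $c=m-\operatorname{rank}\nabla_xF$ at the point considered, and let $d=l-1+c$. Our results are the following.

- For a fixed lower-level multiplier, if the directional condition holds in all critical directions, then $\sum_{j\le d}\binom qj$ weights suffice. The gradients of the $g_i$ may be arbitrarily dependent.
- For $l\ge2$ and $q\ge3d$, at least $(q/2d)^d$ weights may be needed, even when the lower level is a strongly convex quadratic program. Thus the exponent $d$ is exact. For $l=2$, $c=0$ and $q\ge4$, the worst case is exactly $q-1$.
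- With no restriction on $c$, two objectives and two parameters may require $\binom q{\lfloor q/2\rfloor}$ weights for $\Omega=R^q_+$. With more parameters, $2^{q-O(\sqrt q)}$ weights may be required even if $F$ is strongly monotone in $y$.

Section 2 states the directional condition and defines the number of weights. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Vector inequalities are componentwise, and $\Delta=\{z\in R^l_+\mid\sum_k z_k=1\}$. Fix a feasible point $(\bar x,\bar y)$ and $\lambda\in N_{R^q_-}(g(\bar y))$ with $F(\bar x,\bar y)+\nabla g(\bar y)^T\lambda=0$. All derivatives are taken at this point. Put $G=\nabla^2(\lambda^Tg)(\bar y)$ and

$$I_-=\{i\mid g_i(\bar y)<0\},\qquad I_+=\{i\mid\lambda_i>0\},\qquad I_0=\{i\mid g_i(\bar y)=\lambda_i=0\}.$$

**Definition 2.1 (Critical direction).** A triple $\delta=(u,v,\eta)$, with slack $s=-\nabla g\,v$, is a *linearized direction* if

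$$\begin{gathered}\nabla F(u,v)+Gv+\nabla g^T\eta=0,\\ \eta_i=0\ (i\in I_-),\qquad s_i=0\ (i\in I_+),\qquad 0\le s_i\perp\eta_i\ge0\ (i\in I_0).\end{gathered}\tag{2.1}$$

It is *critical* if $\nabla\varphi(u,v)\le0$, and a *strict descent direction* if $\nabla\varphi(u,v)<0$.

**Definition 2.2 (Directional multiplier).** A triple $(z,p,w)\in\Delta\times R^m\times R^q$, with $h=\nabla g\,p$, is a *multiplier* if

$$\nabla\varphi^Tz+\nabla F^Tp+(0,\,Gp+\nabla g^Tw)=0,\qquad w_i=0\ (i\in I_-),\qquad h_i=0\ (i\in I_+).\tag{2.2}$$

It is an *M-multiplier* if, moreover,

$$w_ih_i=0\quad\text{or}\quad w_i,h_i>0\qquad(i\in I_0).\tag{2.3}$$

An M-multiplier *serves* a critical direction $\delta$ if

$$w_is_i=h_i\eta_i=0\qquad(i\in I_0).\tag{2.4}$$

In that case we also say that the weight $z$ serves $\delta$.

System (2.1) is [6, (4.1)]. By [4, Lemma 2.2], the componentwise restrictions on $(w,h)$ in (2.2)–(2.4) are equivalent to

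$$w\in D^*N_{R^q_-}\big((g(\bar y),\lambda);(\nabla g\,v,\eta)\big)(\nabla g\,p).$$

So "$z$ serves $\delta$" is the optimality condition [6, (4.3)], with $z^*=z$ normalized to exclude zero and $v^*=p$.

**Definition 2.3 (Weight number).** The *weight number* $W$ is the least cardinality of a subset of $\Delta$ containing a serving weight for every critical direction. If no finite subset does so, $W=\infty$. Let $\mathcal W(q,l,c)$ be the supremum of the finite values of $W$ over problems with the given $q$, $l$ and $c$.

**Lemma 2.4.** *Let $\delta$ be a critical direction.*

(i) *An M-multiplier serves $\delta$ if, for $i\in I_0$, it has $h_i\ge0$ whenever $\eta_i>0$ and $w_i\ge0$ whenever $s_i>0$.*

(ii) *If $z$ serves $\delta$, then $\langle z,\nabla\varphi(u,v)\rangle=0$.*

(iii) *If $z$ serves $\delta$ and both $\delta\pm(u',v',\eta')$ are linearized directions, then $\langle z,\nabla\varphi(u',v')\rangle=0$.*

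*Proof.* Multiply (2.2) by $(u,v)$ and use (2.1). For every multiplier and every linearized direction, this gives

$$\langle z,\nabla\varphi(u,v)\rangle=\sum_{i\in I_0}(w_is_i+h_i\eta_i).\tag{2.5}$$

In (i), the left side is nonpositive and every product on the right is nonnegative, so (2.4) follows. Assertion (ii) is immediate.

In (iii), nonnegativity shows for $i\in I_0$ that $s_i=0$ implies $s_i'=0$, and that $\eta_i=0$ implies $\eta_i'=0$. Hence $w_is_i'=h_i\eta_i'=0$. Now subtract (2.5) for $\delta$ from (2.5) for $\delta+(u',v',\eta')$. □

By (ii), $W<\infty$ requires the following condition.

**(B)** There is no strict descent direction.

This is all that the upper bounds will assume. The examples will satisfy the following conditions, which imply the hypotheses of [6, Theorem 4.4] in every critical direction.

**(A1)** The point $(\bar x,\bar y)$ is weakly Pareto efficient.

**(A2)** The multiplier $\lambda$ is unique. The mappings $y\mapsto g(y)-R^q_-$ and $(y,\lambda')\mapsto(g(y),\lambda')-\operatorname{gph}N_{R^q_-}$ are metrically subregular at $(\bar y,0)$ and $((\bar y,\lambda),0)$, respectively.

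**(A3)** Every $(p,w)$ satisfying (2.2) and (2.3) with $z=0$ has $p=0$.

## 3 Calculus for directional multipliers

In this section we combine multipliers of the branches of (2.1) into a short list serving all critical directions.

**Proposition 3.1.** *Assume (B). For every $T\subset I_0$ there is a multiplier $\mu^T$ with $h_i\ge0$ on $T$ and $w_i\ge0$ on $I_0\setminus T$.*

*Proof.* The linearized directions with $s_i=0$ on $T$ and $\eta_i=0$ on $I_0\setminus T$ form a polyhedral cone. By (B) and Motzkin's theorem, there are $z\in\Delta$ and vectors $p,w,\beta$ such that

$$\langle z,\nabla\varphi(u,v)\rangle+\langle p,\nabla F(u,v)+Gv+\nabla g^T\eta\rangle=\langle w,s\rangle+\langle\beta,\eta\rangle$$

identically in $(u,v,\eta)$. Here $w=0$ on $I_-$, $w\ge0$ on $I_0\setminus T$, $\beta=0$ on $I_+$ and $\beta\ge0$ on $T$. Comparing coefficients gives $\beta=h$ and (2.2). □

For every multiplier, $(z,p)$ belongs to the affine space

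$$\mathcal A=\Big\{(z,p)\ \Big|\ \sum_kz_k=1,\ \ \nabla_x\varphi^Tz+\nabla_xF^Tp=0\Big\},$$

whose dimension is at most $d=l-1+c$. Each $h_i$ is an affine function on $\mathcal A$. Call $J\subset I_0$ *independent* if the linear parts of these functions, for $i\in J$, are linearly independent. An independent set has at most $d$ elements.

The next proof adapts Harder's fixed-point combination of branch multipliers [5]. We add a generic perturbation to obtain independence on $\mathcal A$. A related independence requirement appears in Gfrerer's strong M-stationarity [4].

**Proposition 3.2.** *Assume (B). For every $S\subset I_0$ there are an independent set $J\subset S$ and an M-multiplier with*

$$h_i\ge0\ (i\in S),\qquad h_i=0\ (i\in J),\qquad w_i\ge0\ (i\in I_0\setminus J).$$

*Proof.* For $t\in[0,1]^{I_0}$ define the multiplier

$$\mu(t)=\sum_{T\subset I_0}\ \prod_{i\in T}t_i\prod_{i\in I_0\setminus T}(1-t_i)\ \mu^T .$$

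Then $t_i=1$ implies $h_i(t)\ge0$, and $t_i=0$ implies $w_i(t)\ge0$.

If $J$ is dependent, $h_J(\mathcal A)$ is a proper affine subspace of $R^J$. Hence there are arbitrarily small positive vectors $\varepsilon\in R^{I_0}$ with $-\varepsilon_J\notin h_J(\mathcal A)$ for all dependent $J$. For such a vector put

$$f_i(t)=-h_i(t)-\varepsilon_i\quad(i\in S),\qquad f_i(t)=w_i(t)\quad(i\in I_0\setminus S).$$

Apply Brouwer's theorem to the projection of $t+f(t)$ onto the cube. At a fixed point, $f_i>0$ implies $t_i=1$, and $f_i<0$ implies $t_i=0$. Consequently:

- for $i\in S$, we have $h_i\ge-\varepsilon_i$, and strict inequality implies $w_i\ge0$;
- for $i\in I_0\setminus S$, we have $w_i\ge0$, and strict inequality implies $h_i\ge0$.

The set $J=\{i\in S\mid h_i=-\varepsilon_i\}$ is independent by the choice of $\varepsilon$.

Let $\varepsilon\to0$ along a sequence on which $J$ is constant and the fixed points converge. The limiting multiplier has the three stated properties. It also has $w_i=0$ or $h_i\ge0$ for each $i\in I_0\setminus S$. Thus it satisfies (2.3). □

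**Theorem 3.3.** *Assume (B). Then all critical directions are served by a list of at most $\sum_{j=0}^d\binom{|I_0|}j$ M-multipliers. In particular,*

$$\mathcal W(q,l,c)\le\sum_{j=0}^{d}\binom qj\le2^q .$$

*Proof.* Call an independent set $J$ *admissible* if some M-multiplier has $h=0$ on $J$ and $w\ge0$ on $I_0\setminus J$. Choose one such multiplier $\mu_J$ for each admissible $J$. This list has the required size.

Let $\delta$ be critical and put $S=\{i\in I_0\mid\eta_i>0\}$. Then $s=0$ on $S$. Take the set $J$ and the multiplier $\mu$ given by Proposition 3.2. By Lemma 2.4(i), $\mu$ serves $\delta$, so it has $h=0$ on all of $S$.

Extend $J$ to a maximal independent subset $J'$ of $S$. The multiplier $\mu$ shows that $J'$ is admissible. By maximality, each $h_i$ with $i\in S$ is constant on the affine subspace $\{h_{J'}=0\}$ of $\mathcal A$. Evaluating at $\mu$ shows that the constant is zero. Hence $\mu_{J'}$ has $h=0$ on $S$ and $w\ge0$ on $I_0\setminus S$. It serves $\delta$ by Lemma 2.4(i). □

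For $l=2$ and $c=0$ this gives $q+1$. Two more weights can be saved.

**Theorem 3.4.** *Assume (B), $l=2$, $c=0$ and $q\ge4$. Then $W\le q-1$.*

*Proof.* Write $z=(1-\tau,\tau)$. Since (2.2) is linear, multipliers exist either for one $\tau$ or for all $\tau\in[0,1]$. In the first case $W=1$, so assume the second. As $c=0$, the vector $p$ is determined by $\tau$, and $h=h(\tau)$ is affine.

Let

$$V=\{(\nabla g\,v)_{I_0}\mid(\nabla g\,v)_{I_+}=0\},\qquad V_+=V\cap R_+^{I_0}.$$

Since $\nabla g^Tw$ is determined by $\tau$, so is $\alpha(\tau,s)=\sum_{i\in I_0}w_is_i$ for $s\in V$. It is affine in $\tau$. Consider the closed intervals

$$Q=\{\tau\in[0,1]\mid\alpha(\tau,\cdot)\ge0\text{ on }V_+\},\qquad Q'=\{\tau\in[0,1]\mid h(\tau)\ge0\text{ on }I_0\}.$$

Both are nonempty by Proposition 3.1. By Farkas' lemma, each $\tau\in Q$ has a multiplier with $w\ge0$ on $I_0$. If the intervals meet, Lemma 2.4(i) gives $W=1$. Otherwise, after exchanging the objectives if necessary, $\tau_0=\max Q<\min Q'$.

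Some extreme ray of $V_+$ has a generator $\bar s$ with $\alpha(\tau_0,\bar s)=0$ and $\alpha(\tau,\bar s)<0$ for $\tau>\tau_0$. Put $Z=\{i\in I_0\mid\bar s_i=0\}$. The multiplier $\mu^Z$ has $\alpha(\tau,\bar s)\ge0$, so its parameter is at most $\tau_0$. It also has $h\ge0$ on $Z$. Interpolating with a point of $Q'$ gives $h(\tau_0)\ge0$ on $Z$.

Choose a multiplier $\bar\mu$ at $\tau_0$ with $w\ge0$ on $I_0$. Since $\alpha(\tau_0,\bar s)=0$, it has $w=0$ on $I_0\setminus Z$. So $\bar\mu$ is an M-multiplier.

Suppose that $\bar\mu$ does not serve a critical direction $\delta$. By Lemma 2.4(i), some $i\in I_0\setminus Z$ has $\eta_i>0$ and $h_i(\tau_0)<0$. A weight serving $\delta$ exists by Theorem 3.3, and it must be the unique zero of $h_i$. Therefore $W\le1+q-|Z|$, which settles the case $|Z|\ge2$.

If $|Z|\le1$, extremality of $\bar s$ gives $\dim V\le2$. The zero set of a vector in $V_+$ is then contained in $Z$, unless the vector is zero or lies on the other extreme ray. Critical directions whose slack has zero set within $Z$ are served by $\bar\mu$. For each of the at most two other zero sets $S$, Proposition 3.2 supplies one serving multiplier. Thus $W\le3\le q-1$. □

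## 4 Lower bounds for directional necessary optimality conditions

In this section $(\bar x,\bar y)=0$, the mappings $\varphi$ and $F$ are linear, and each $g_i$ is linear or equal to the constant $-1$. With $\lambda=0$, the linearized directions are exactly the feasible points together with their lower-level multipliers. In particular, (A1) implies (B), so $W$ is finite.

**Lemma 4.1.** *In this setting, suppose that $g(y)<0$ for some $y$. Then (A2) holds with $\lambda=0$. If also $\langle p,\nabla_yF\,p\rangle>0$ for all $p\ne0$, then (A3) holds.*

*Proof.* A lower-level multiplier at the origin satisfies $\lambda^Tg\equiv0$, so $\lambda=0$. Both mappings in (A2) are polyhedral, hence metrically subregular by Robinson's theorem [8]. For (A3), multiply the $y$-part of (2.2) by $p$ to obtain $\langle p,\nabla_yF\,p\rangle+\sum_iw_ih_i=0$. The sum is nonnegative by (2.3), so $p=0$. □

**Theorem 4.2.** *Let $l\ge2$, $c\ge0$, $d=l-1+c$ and $N\ge2$. There is a problem with $l$ objectives, corank $c$ and $q=d(N+1)$ that satisfies (A1)–(A3) and has $W\ge N^d$. Its lower level is a strongly convex quadratic program over a polyhedral cone.*

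*Proof.* *Step 1: one block.* Identify $y\in R^3$ with the polynomial $y(t)=y_0+y_1t+y_2t^2$, and put

$$n_i=(1,i,i^2),\qquad K=\{y\mid y(i)\ge0,\ i=0,\dots,N\}.$$

Let $a(\tau)=(2,\tau-1,1-\tau)$, and let $b(\tau)$ be the coefficient vector of $(\tau-t)(N+1-t)$. Then

$$\langle a(\tau),y\rangle=(\tau+1)y(\tau-1)-(\tau-1)y(\tau),\qquad\langle b(\tau),n_i\rangle=(\tau-i)(N+1-i).\tag{4.1}$$

Both vectors are affine in $\tau$. Their slopes $a'=(0,1,-1)$ and $b'=(N+1,-1,0)$ satisfy $\langle a',b'\rangle=-1$. Hence the symmetric matrix

$$M=a'a'^T+I-b'b'^T/\|b'\|^2$$

is positive definite and satisfies $Mb'=-a'$.

Put $E(\tau;y,\xi)=\langle a(\tau),y\rangle+\langle b(\tau),\xi\rangle$. Suppose that $y\in K$ and $\xi=\sum_i\eta_in_i$, where $\eta_i\ge0$ and $\eta_iy(i)=0$. Let $j$ be the largest element of $\{1\}\cup\{i\mid\eta_i>0\}$. Then $(j-1)y(j)=0$, and (4.1) gives

$$E(j;y,\xi)=(j+1)y(j-1)+\sum_{i\le j}\eta_i(j-i)(N+1-i)\ge0.\tag{4.2}$$

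Next, for $j\in\{1,\dots,N\}$ and $\rho>-1$, take

$$y(t)=\frac{(t-j+1)(t-j)}{2j},\qquad\xi=\frac{1+\rho}{N+1-j}\,n_j.\tag{4.3}$$

This pair satisfies the same complementarity conditions. Since $\langle a(\tau),y\rangle=j-\tau$, we obtain

$$E(\tau;y,\xi)=(\tau-j)\rho.\tag{4.4}$$

*Step 2: the problem.* Choose an $(l-1)$-dimensional subspace $L\subset R^d$ containing $(1,N,\dots,N^{d-1})$. The orthogonal projection $\pi$ onto $L$ is injective on $\Gamma=\{1,\dots,N\}^d$. Choose $\zeta^1,\dots,\zeta^l\in L$ whose convex hull contains $\pi(\Gamma)$.

Let $B$ be a matrix of full column rank with range

$$X=\{(\chi^1,\dots,\chi^d)\in R^{3d}\mid(\langle b',\chi^r\rangle)_{r=1}^d\in L\}.$$

This subspace has codimension $c$. For $y=(y^1,\dots,y^d)$ define

$$\Omega=K^d,\qquad F^r(x,y)=My^r+(Bx)^r,\qquad\varphi_k(x,y)=\sum_{r=1}^dE\big(\zeta^k_r;y^r,F^r(x,y)\big).$$

The variational inequality is the optimality condition of a strongly convex quadratic program. The constant polynomial $1$ satisfies all inequalities of $K$ strictly, so Lemma 4.1 gives (A2) and (A3).

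*Step 3: efficiency.* The slope of $E(\tau;y^r,F^r)$ in $\tau$ is

$$\rho_r=\langle a',y^r\rangle+\langle b',F^r\rangle=\langle b',F^r-My^r\rangle .\tag{4.5}$$

Thus $\rho\in L$. With $P=\sum_rE(0;y^r,F^r)$, we have $\varphi_k=P+\langle\zeta^k,\rho\rangle$. At a feasible point, (4.2) gives $j\in\Gamma$ with

$$0\le P+\langle j,\rho\rangle=P+\langle\pi(j),\rho\rangle\le\max_k\varphi_k .$$

This proves (A1).

*Step 4: the weights.* Fix $j\in\Gamma$. For small $\rho\in L$, define $(y^r,\xi^r)$ by (4.3) with $j_r$ and $\rho_r$. Comparing slopes in (4.4) gives $\langle b',\xi^r-My^r\rangle=\rho_r$. Hence there is a unique $x$ with $F(x,y)=\xi$.

We obtain linearized directions $\delta_j(\rho)$, affine in $\rho$, with objective values $\varphi_k=\langle\zeta^k-j,\rho\rangle$. The direction $\delta_j(0)$ is critical. By Lemma 2.4(iii), every weight serving it satisfies

$$\sum_kz_k\zeta^k=\pi(j).$$

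Different elements of $\Gamma$ therefore require different weights. □

**Corollary 4.3.** *For $l\ge2$, $c\ge0$, $d=l-1+c$ and $q\ge3d$,*

$$\Big(\frac q{2d}\Big)^d\le\mathcal W(q,l,c)\le\Big(\frac{eq}d\Big)^d .$$

*Moreover, $\mathcal W(q,2,0)=q-1$ for $q\ge4$. Both statements remain true if only problems satisfying (A1)–(A3) are admitted.*

*Proof.* Apply Theorem 4.2 with $N=\lfloor q/d\rfloor-1\ge q/(2d)$, adding constraints $g_i=-1$ if necessary. For $d=1$ this gives $N=q-1$. The upper bounds follow from Theorems 3.3 and 3.4 and the inequality $\sum_{j\le d}\binom qj\le(eq/d)^d$. □

We now let the corank grow with $q$. The next construction uses the middle layer of the cube, as does the extremal example for the Littlewood–Offord problem [2].

**Theorem 4.4.** *For every $q\ge2$ there is a problem with $l=n=2$ and $\Omega=R^q_+$ that satisfies (A1)–(A3) and has*

$$W\ge\binom q{\lfloor q/2\rfloor}.$$

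*Proof.* Put $g(y)=-y$, $k=\lfloor q/2\rfloor$, $\theta_i=2^{i-1}$ and $\Theta=2^{q-1}$. Define

$$\psi=\sum_{i<q}y_i-(k-\tfrac12)x_1,\qquad F_i=x_1+\theta_ix_2-y_i\ \ (i<q),\qquad F_q=y_q-\psi,$$

$$\Phi=2y_q-\psi-\tfrac12x_1,\qquad\varphi=(\Phi+\Theta x_2,\ \Phi-\Theta x_2).$$

At a feasible point, $y_q=\max\{\psi,0\}$, so $\Phi=|\psi|-x_1/2$. There is also a set $S\subset\{1,\dots,q-1\}$ such that $y_i=x_1+\theta_ix_2$ on $S$ and $y_i=0$ for the other $i<q$. With $\theta(S)=\sum_{i\in S}\theta_i$, we have

$$\psi=(|S|-k+\tfrac12)x_1+\theta(S)x_2 .$$

The coefficient of $x_1$ has absolute value at least $1/2$. Hence $\Phi\ge-\Theta|x_2|$, and (A1) holds. Lemma 4.1 gives (A2).

To check (A3), take $z=0$ in (2.2) and note that $h=-p$. The equation for $y_q$ gives $w_q=p_q$, so (2.3) forces $p_q=0$. The equations for $y_i$, $i<q$, then give $w_i=-p_i=h_i$, so (2.3) forces $p_i\le0$. Finally, the equation for $x_1$ gives $\sum_{i<q}p_i=0$. Thus $p=0$.

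Now fix $S$ with $|S|\in\{k,k-1\}$. For $x=(1,\beta)$ with $|\beta|$ small, the corresponding point is feasible, and both $y$ and $\eta=F$ are affine in $\beta$. Along this segment $\Phi=\sigma_S\beta$, where

$$\sigma_S=\theta(S)\quad\text{if }|S|=k,\qquad\sigma_S=-\theta(S)\quad\text{if }|S|=k-1.$$

The direction with $\beta=0$ is critical. By Lemma 2.4(iii), a weight serving it satisfies

$$\Theta(z_2-z_1)=\sigma_S .\tag{4.6}$$

The numbers $\sigma_S$ are distinct, and there are $\binom{q-1}k+\binom{q-1}{k-1}=\binom qk$ of them. □

The lower level in Theorem 4.4 has many solutions. The same exponential rate is possible with a unique solution. We use repeated folding by absolute values, a device familiar from neural networks [10].

**Theorem 4.5.** *For all sufficiently large $q$ there is a problem with $l=2$, $\Omega=R^q_+$ and $F$ strongly monotone in $y$ that satisfies (A1)–(A3) and has $W\ge2^{q-O(\sqrt q)}$.*

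*Proof.* Put $r=2\lfloor\sqrt q/2\rfloor$ and $k=\lfloor(q-1)/r\rfloor-1$. Let $\theta_j=2^{kj}$ for $j=1,\dots,r$, and let $\Theta=2^k\sum_j\theta_j$. For $x=(\alpha,\beta,t_1,\dots,t_r)$ define

$$\rho_j=\alpha+\theta_j\beta,\qquad f_{j,0}=t_j,\qquad f_{j,i}=|f_{j,i-1}|-2^{k-i}\rho_j\quad(i=1,\dots,k),$$

$$\Phi=\Big|\alpha+\sum_jt_j\Big|-\alpha+\sum_j|f_{j,k}|,\qquad\varphi=(\Phi+\Theta\beta,\ \Phi-\Theta\beta).$$

These formulas involve $r(k+1)+1\le q$ absolute values. Number them in order of evaluation. If the $i$-th has argument $\ell_i$, put $F_i=y_i-\ell_i$ and replace $|\ell_i|$ by $2y_i-\ell_i$. This is exact on the feasible set, where $y_i=\max\{\ell_i,0\}$. For unused indices put $F_i=y_i$.

Now $\varphi$ and $F$ are linear, and $\nabla_yF$ is lower triangular with unit diagonal. Substitute $y_i=D^i\tilde y_i$ and divide $F_i$ by $D^i$. This preserves complementarity, and the new Jacobian tends to the identity as $D\to\infty$. For large $D$ the mapping is strongly monotone, and Lemma 4.1 gives (A2) and (A3).

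Unwinding the recursion gives $t_j=\nu_j\rho_j\pm f_{j,k}$ for some odd integers $\nu_j$ with $|\nu_j|<2^k$. Therefore

$$\alpha+\sum_jt_j=\Big(1+\sum_j\nu_j\Big)\alpha+\langle\theta,\nu\rangle\beta+\sum_j\pm f_{j,k}.$$

Since $r$ is even, the coefficient of $\alpha$ is odd. Hence $\Phi\ge-\Theta|\beta|$, which proves (A1).

Conversely, take any vector $\nu$ of such odd integers with $\sum_j\nu_j=0$. Put $\alpha=1$ and $t_j=\nu_j\rho_j$, with $|\beta|$ small. By induction, $f_{j,i}/\rho_j$ is a fixed odd integer of absolute value less than $2^{k-i}$ for $i<k$, and $f_{j,k}=0$. Thus the feasible point is affine in $\beta$, and $\Phi=\langle\theta,\nu\rangle\beta$. As in (4.6), the critical direction with $\beta=0$ requires $\Theta(z_2-z_1)=\langle\theta,\nu\rangle$. These values are distinct, by uniqueness of expansions in base $2^k$.

It remains to count the vectors $\nu$. The sum of the first $r/2$ entries has a symmetric distribution on at most $r2^{k-1}$ values. By the Cauchy–Schwarz inequality, at least $2^{kr}/(r2^{k-1})$ vectors have total sum zero. Since $kr\ge q-2r$ and $k,r=O(\sqrt q)$, the result follows. □

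**Remark 4.6.** The proof of Lemma 2.4(iii) does not use (2.3). The lower bounds therefore survive even if the sign conditions in [6, (4.3)] are discarded. In the directions used, $\eta$ is uniquely determined by $(u,v)$, so freedom in choosing $\eta$ does not help either.

If $l$ is unrestricted, the bound $2^q$ is attained. Take $\Omega=R^q_+$, $F=y-x$, and one objective $\varphi_T=-\sum_{i\in T}y_i-\sum_{i\notin T}F_i$ for each $T\subset\{1,\dots,q\}$. At every feasible point, all objectives are nonpositive and at least one vanishes. If $F_i>0$ on $T$ and $y_i>0$ off $T$, only $\varphi_T$ vanishes. Lemma 2.4(ii) then forces the corresponding vertex of $\Delta$.

We close the section with a small instance of Theorem 4.4.

**Example 4.7.** Let $\Omega=R^4_+$ and

$$F=\big(x_1+x_2-y_1,\ \ x_1+2x_2-y_2,\ \ x_1+4x_2-y_3,\ \ \tfrac32x_1-y_1-y_2-y_3+y_4\big),$$

$$\varphi_{1,2}=x_1-y_1-y_2-y_3+2y_4\pm8x_2 .$$

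The origin satisfies (A1)–(A3). For $u=(1,0)$, equation (4.6) forces the following weights.

| Critical direction $v$ | Weight $z_1$ |
|---|---|
| $(0,1,1,\frac12)$ | $2/16$ |
| $(1,0,1,\frac12)$ | $3/16$ |
| $(1,1,0,\frac12)$ | $5/16$ |
| $(1,0,0,0)$ | $9/16$ |
| $(0,1,0,0)$ | $10/16$ |
| $(0,0,1,0)$ | $12/16$ |

Thus two linear objectives and four inequalities already require at least six weights.

## 5 Conclusions

For smooth objectives, the directional condition of [6] can be strengthened so that all multipliers come from a list of at most $\sum_{j\le d}\binom qj$ elements. For fixed $l\ge2$ and $c$, the order $q^d$ cannot be reduced, even if only weights are counted. Each additional objective and each unit of corank of $\nabla_xF$ raises the exponent by one.

For two objectives and unrestricted corank, the worst case lies between $\binom q{\lfloor q/2\rfloor}$ and $2^q$. This determines the exponential rate, but we have not closed the remaining gap, a factor of order $\sqrt q$.

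## References

[1] M. Benko and H. Gfrerer, New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints, *Optimization* 67 (2018) 1–23.

[2] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945) 898–902.

[3] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, *Set-Valued Var. Anal.* 21 (2013) 151–176.

[4] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, *SIAM J. Optim.* 24 (2014) 898–931.

[5] F. Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623, 2021.

[6] F.Y. Meng, Z.H. Xiao and Y.H. Ren, Directional optimality conditions for multiobjective program constrained by parameterized variational inequalities, accepted for publication 20 January 2022.

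[7] L.P. Pang, F.Y. Meng, S. Chen and D. Li, Optimality condition for multi-objective optimization problem constrained by parameterized variational inequalities, *Set-Valued Var. Anal.* 22 (2014) 285–298.

[8] S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981) 206–214.

[9] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000) 1–22.

[10] M. Telgarsky, Benefits of depth in neural networks, in *Proc. 29th Conference on Learning Theory*, 2016, pp. 1517–1539.

[11] K. Wang and L.T. Biegler, Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints, arXiv:2603.23389, 2026.

[12] J.J. Ye and Q.J. Zhu, Multiobjective optimization problems with variational inequality constraints, *Math. Program.* 96 (2003) 139–160.
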